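# A note on the exact error and optimal tuning of a resampling estimator of the density at a quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares resampling estimator of the density at a quantile for right-censored data. Farah, Latouche and Bouaziz (2025) bounded its error when the number $B$ of sampled Gaussians is infinite, and their bound is at best of order $n^{-1/3}$. We find the exact order and the limit law of the error for every $B$, and a necessary and sufficient condition on the variance for consistency. For a twice differentiable density, the best variance gives the rate $n^{-2/5}+n^{-1/3}B^{-1/6}$. We then give an automatic tuning rule. Combined with suitable perturbations, it attains the optimal adaptive error in probability, including the constant, for almost every smoothness $\beta>1/2$. For $\beta<1/2$ it attains the minimax rate, which is $n^{-\beta/2}$.

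## 1 Introduction

Standard errors, confidence intervals and tests for a quantile $q$ depend on the density $f(q)$. In survival analysis this quantity must be estimated from censored data, at a point which is itself unknown.

Without censoring, the classical estimators use spacings (Bloch and Gastwirth, 1968) or smooth the empirical quantile function with a bandwidth $h$. Falk (1986) and Jacobsen and Neumeyer (2026) prove asymptotic normality of the latter type under conditions that include $nh^2\to\infty$. With censoring, Lo, Mack and Wang (1989) treat kernel estimators at a fixed point, and Xiang (1994) gives uniform almost sure rates for the quantile density.

When the smoothness is unknown, estimation at a fixed point under moment losses costs a power of $\log n$ (Lepski, 1990). Exact constants were found by Lepski and Spokoiny (1997), Klemelä and Tsybakov (2001) and Butucea (2001). Cai and Low (2006) showed that the logarithm can be avoided when the error is measured in probability, for instance over finitely many classes. For a continuum of classes, a factor $\log\log n$ is known in testing (Spokoiny, 1996; Armstrong, 2015). Armstrong leaves the sharp constant open in his pointwise problem.

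Lin, Zhang and Zhou (2015) estimate $f(q)$ by regressing the Kaplan–Meier estimator on $B$ Gaussian perturbations of the estimated quantile. Farah, Latouche and Bouaziz (2025) examined the role of their variance $\sigma_n^2$. For $B=\infty$, deterministic $\sigma_n$ and differentiable $f$, their Proposition 3.2 bounds the error by

$$O_{\mathbb P}\big(n^{-1/2}+\sigma_n n^{-1/2}+\sigma_n^{-1/2}n^{-1/4}+\sigma_n^{1/2}n^{-3/4}\big).\tag{1}$$

We replace (1) by an expansion valid for every $B$ and over the whole range of consistent variances. We then determine how accurate any tuning, and indeed any estimator, can be. To our knowledge, the finite-$B$ theory, the change of minimax rate at smoothness $1/2$ and the exact adaptive constant in probability for this problem are new. The results also rule out the rate $n^{-1/2}$ announced in the abstract of Farah et al. (2025).

Section 2 describes the estimator and Section 3 gives its exact error. Section 4 presents the tuning rule, Section 5 proves its optimality, and Section 6 concludes. All proofs are in the Supplemental material.

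## 2 Methods

### 2.1 Preliminaries

The event time $\tilde T$ has distribution function $F=1-S$ and is independent of the censoring time $C$. The data are $n$ independent copies of $T=\min(\tilde T,C)$ and $\Delta=1_{\tilde T\le C}$. Put $G(t)=\mathbb P[C\ge t]$ and $H=SG$.

Let $\hat S=1-\hat F$ be the Kaplan–Meier estimator and $\bar Y(t)=\sum_i1_{T_i\ge t}$. For fixed $p\in(0,1)$, let $q=\inf\{t:F(t)\ge p\}$ and define $\hat q$ likewise from $\hat F$. All estimators are set to zero if $\hat q=\infty$. For constants $\tau>0$ and $M>1$, we assume throughout:

**(A)** $F$ is continuous, it has a density with $1/M\le f\le M$ on $I=[q-\tau,q+\tau]$, and $H(q+\tau)\ge1/M$.

The assumptions of Farah et al. (2025) imply (A) for some $\tau$ and $M$. We write $\bar f=f1_I$ and $v=f(q)/G(q)$.

### 2.2 Resampling procedure

Let $Z_1,\dots,Z_B$ be independent standard Gaussians, independent of the data. The perturbations are $\sigma Z_b$. With $h=\sigma/\sqrt n$, the least squares estimator is

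$$\hat f_\sigma=\frac{\sum_bZ_b\{\hat F(\hat q+hZ_b)-p\}}{h\sum_bZ_b^2}.\tag{2}$$

Call *design* a finite signed measure $\mu$ with $\int u\,\mu(du)=1$, and set

$$\hat f(h,\mu)=\frac1h\int\{\hat F(\hat q+hu)-p\}\,\mu(du).$$

Then (2) corresponds to $\mu_B=\sum_bZ_b\delta_{Z_b}/\sum_bZ_b^2$. Its limit for $B=\infty$ corresponds to $\mu_\infty(du)=u\varphi(u)du$, where $\varphi$ is the standard Gaussian density.

The *kernel* of a design is $K(s)=\mu([s,\infty))$ for $s>0$ and $K(s)=-\mu((-\infty,s))$ for $s\le0$. By Fubini's theorem, $\int K=1$ and

$$\int\{V(a+hu)-V(a)\}\,\mu(du)=\int K\Big(\frac{t-a}h\Big)dV(t)\tag{3}$$

for every right-continuous $V$ of bounded variation. This is the computation behind the zero bias transformation (Goldstein and Reinert, 1997).

The kernel $K_B$ of $\mu_B$ is nonnegative, and $K_\infty=\varphi$. Thus for $B=\infty$ the procedure is exactly the Gaussian kernel estimator at $\hat q$ with bandwidth $\sigma/\sqrt n$. For finite $B$ the kernel is random, discontinuous and asymmetric.

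## 3 Theoretical results

In this section $F$ and $G$ are fixed, $f$ is continuous at $q$, and $B=B_n$ is any sequence in $\{1,2,\dots,\infty\}$. Let $\gamma_k=\sum_bZ_b^k/\sum_bZ_b^2$, with $\gamma_3=0$ and $\gamma_4=3$ when $B=\infty$. The relevant condition on the variance is

$$\sigma_n\sqrt n\to\infty\quad\text{and}\quad\sigma_n/\sqrt n\to0,\tag{4}$$

that is, $nh\to\infty$ and $h\to0$.

**Proposition 3.1.** *If $\sigma_n$ is deterministic and satisfies (4), then*

$$\hat f_{\sigma_n}-f(q)=b+\|K_B\|_2\sqrt{\frac v{nh}}\,N_n+o_{\mathbb P}\big((nh)^{-1/2}+h^2\big),$$

*where $b=\int K_B(u)\bar f(\hat q+hu)du-f(q)$ and $N_n=O_{\mathbb P}(1)$. Moreover:*

*(i) If $G$ is continuous at $q$, the conditional law of $N_n$ given $(Z_b)$ converges weakly, in probability, to $\mathcal N(0,1)$.*

*(ii) If $f$ is differentiable at $q$, then $b=\frac12f'(q)\gamma_3h+o_{\mathbb P}(h)+O_{\mathbb P}(n^{-1/2})$.*

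*(iii) If $f$ is twice differentiable at $q$, then $b=\frac12f'(q)\gamma_3h+\frac16f''(q)\gamma_4h^2+o_{\mathbb P}(h^2)+O_{\mathbb P}(n^{-1/2})$.*

Part (ii) extends (1) to every $B$. It also makes the second term of (1) an $o_{\mathbb P}$ term whenever $B\to\infty$. Parts (i) and (iii) give a two-sided result.

**Corollary 3.1.** *Under the conditions of (i) and (iii), let*

$$e_n=\frac1{\sigma_n^{1/2}n^{1/4}}+\frac{\sigma_n}{\sqrt{nB}}+\frac{\sigma_n^2}n.$$

*Then $|\hat f_{\sigma_n}-f(q)|/e_n=O_{\mathbb P}(1)$. If $f'(q)f''(q)\ne0$, the reciprocal of this ratio is also $O_{\mathbb P}(1)$. The smallest order of $e_n$ is $n^{-2/5}+n^{-1/3}B^{-1/6}$, reached at $\sigma_n=\min(n^{3/10},n^{1/6}B^{1/3})$.*

So when $f'(q)f''(q)\ne0$, the rate $n^{-2/5}$ is available exactly when $B$ is at least of order $n^{2/5}$. The original choice $\sigma_n=1$ has an error of exact order $n^{-1/4}$, whatever the value of $B$.

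For $B=\infty$, differentiable $f$ and deterministic $\sigma_n$, consistency under (4) follows from (1). The next result removes these three restrictions and gives the converse.

**Proposition 3.2.** *(i) Let $\sigma_n$ depend in any measurable way on the data and on $(Z_b)$. If (4) holds in probability, then $\hat f_{\sigma_n}\to f(q)$ in probability.*

*(ii) If a deterministic sequence $\sigma_n$ violates (4), then $\hat f_{\sigma_n}$ is inconsistent for some uncensored uniform distribution.*

In particular, the grid search of Farah et al. (2025) is consistent on any grid whose two end points satisfy (4).

## 4 Variance selection

### 4.1 Smoothness classes and optimal designs

From now on $G$ is fixed and continuous, which includes the uncensored case. For $\beta,L>0$, let $\mathcal F(\beta,L)$ be the set of $F$ satisfying (A) such that

$$|f(q+t)-P(t)|\le L|t|^\beta,\qquad|t|\le\tau,$$

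for some polynomial $P$ of degree less than $\beta$ with coefficients bounded by $M$. The quantile $q$ varies with $F$.

We use the kernels of Sacks and Ylvisaker (1978, 1981). Define

$$J_\beta=\min_P\int\big(|P(u)|-|u|^\beta\big)_+^2du,$$

where $P$ ranges over polynomials of degree less than $\beta$ with $P(0)=1$. The minimizer $P_\beta$ is unique (Lemma S3). Put

$$g_\beta=\operatorname{sign}(P_\beta)(|P_\beta|-|u|^\beta)_+,\qquad K^*_\beta=\frac{g_\beta}{\int g_\beta},\qquad\mu^*_\beta=-dK^*_\beta.$$

The design $\mu_\beta^*$ has kernel $K_\beta^*$. By (3), the corresponding estimator is a finite sum and needs no simulation. For $\beta\le2$ we have $P_\beta=1$ and $J_\beta=4\beta^2/\{(\beta+1)(2\beta+1)\}$.

With $\ell=\log\log n$, the optimal adaptive error will be

$$\psi_n=\psi_n(\beta,L,F)=L^{1/(2\beta+1)}\left(\frac{2f(q)\,\ell}{G(q)\,J_\beta\,n}\right)^{\beta/(2\beta+1)}.$$

### 4.2 Algorithm for automatic selection

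Consider the grid $h_j=n^{-1/2}(1+1/\ell)^j$, for the integers $j\ge0$ with $h_j\le1/\log n$. It corresponds to $\sigma_j=(1+1/\ell)^j$.

> **Algorithm 1.** *Input:* a set $\mathcal J$ of grid indices containing $0$, and designs $\mu_j$ with kernels $K_j$.
>
> **Step 1.** Compute $\hat f_j=\hat f(h_j,\mu_j)$ for $j\in\mathcal J$. With $t_n=\hat q+(\log n)^{-1/2}$, put $\hat v=n|\hat f_0|\,\hat S(t_n-)/\max(\bar Y(t_n),1)$.
>
> **Step 2.** Let $\mathcal I_j$ be the closed interval with center $\hat f_j$ and half-width $(\sqrt{2\ell}+1)\|K_j\|_2\sqrt{\hat v/(nh_j)}$.
>
> **Step 3.** Start from $x=\hat f_{\max\mathcal J}$. For $j\in\mathcal J$ in decreasing order, replace $x$ by the nearest point of $\mathcal I_j$. Return $x$.

Comparing intervals across scales goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Successive corrections of this type appear in Cai and Low (2005). For the threshold $\sqrt{2\ell}$, see also Armstrong and Kolesár (2018).

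We consider two versions. Neither uses $\beta$, $L$, $\tau$, $M$ or $G$.

* The **Gaussian version** $\tilde f$ uses the whole grid and $\mu_j=\mu_B$, with $n^{2/5}\le B\le\infty$. The output lies in the convex hull of the $\hat f_j$. For $B=\infty$ it therefore equals $\hat f_{\hat\sigma}$ for some $\hat\sigma$, by continuity in $\sigma$.
* The **optimal version** $f^\star$ uses $\mu_j=\mu^*_{\beta_j}$, where $h_j^{2\beta_j+1}=1/(n\log n)$. Here $\mathcal J$ consists of $0$ and of those $j$ for which $K^*_{\beta_j}$ vanishes outside $[-\ell,\ell]$ and has total variation at most $\ell$.

**Proposition 4.1.** *Let $L>0$ and $\epsilon>0$.*

*(i) If $\beta<1/2$, both versions have error $O_{\mathbb P}(n^{-\beta/2})$, uniformly on $\mathcal F(\beta,L)$.*

*(ii) If $\beta\ge1/2$ is not an even integer, then*

$$\sup_{F\in\mathcal F(\beta,L)}\mathbb P_F\big[|f^\star-f(q)|>(1+\epsilon)\psi_n\big]\to0.$$

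*(iii) If $1/2\le\beta\le2$, the same holds for $\tilde f$ with $\psi_n$ replaced by $\kappa_\beta\psi_n$, where*

$$\kappa_\beta^{2\beta+1}=(2\beta+1)\,\mathbb E|Z_1|^\beta\left(\frac{2\beta+1}{2\sqrt\pi\,(\beta+1)}\right)^\beta.$$

## 5 Comparison with other estimators

To exclude degenerate classes, assume that some continuous $F_0$ with quantile $q_0$ has constant density $a\in(1/M,M)$ on $[q_0-3\tau,q_0+3\tau]$ and satisfies $H(q_0+3\tau)>1/M$. This holds when $\tau$ is small and $M$ is large. Competing estimators may be randomized and may depend on $G$.

**Proposition 5.1.** *(i) For all $\beta,L>0$, the minimax rate on $\mathcal F(\beta,L)$ is*

$$r_n=\max\big(n^{-\beta/2},\,n^{-\beta/(2\beta+1)}\big).$$

*That is, some estimator has error $O_{\mathbb P}(r_n)$ uniformly on the class, and*

$$\liminf_n\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal F(\beta,L)}\mathbb P_F\big[|\hat\theta_n-f(q)|\ge Lr_n/2\big]>0.$$

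*(ii) Let $\hat\theta_n$ be any sequence of estimators, $L>0$ and $\epsilon\in(0,1)$. For Lebesgue almost every $\beta>1/2$,*

$$\limsup_n\sup_{F\in\mathcal F(\beta,L)}\mathbb P_F\big[|\hat\theta_n-f(q)|>(1-\epsilon)\psi_n\big]=1.$$

For $\beta<1/2$, the uncertainty about $q$ makes the problem harder than estimation at a known point, and adaptation is free. For $\beta>1/2$, no estimator improves on the constant of $f^\star$ on a set of $\beta$ of positive measure. Table 1 shows that little is lost by keeping Gaussian perturbations when $\beta\le2$.

| $\beta$ | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|
| $\kappa_\beta$ | 1.004 | 1.004 | 1.011 | 1.020 |

*Table 1. The factor $\kappa_\beta$ of Proposition 4.1(iii).*

## 6 Conclusion

The resampling estimator is consistent over the whole model exactly under (4), for any number of draws. The number of draws affects the rate only through the term $\sigma_n/\sqrt{nB}$. Algorithm 1 with the designs $\mu^*_\beta$ attains the optimal adaptive constant.

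These results are asymptotic. The terms neglected in Proposition 4.1 decrease slowly, and the algorithm has not been calibrated for small samples. We do not claim the constant $\psi_n$ at even integers $\beta$.

## Supplemental material: proofs and technical details

### S.1 Preliminaries

In this subsection $F$ may depend on $n$, subject to (A). Statements in probability are therefore uniform in $F$. The letter $c$ denotes positive constants depending only on $p,\tau,M$ and, where relevant, $\beta,L$. We take $n$ large and write $\delta=\hat q-q$.

**Designs.** Let $m_k=\int|u|^kd|\mu|$. Then

$$\|K\|_\infty\le m_0,\qquad\int|u|^k|K|\le\frac{m_{k+1}}{k+1},\qquad\|K\|_2^2\ge\frac1{8m_2}.\tag{5}$$

The first two bounds follow from the definition of $K$. They give $\int_{|u|\le m_2}|K|\ge1/2$, and the third follows by Cauchy–Schwarz.

For $\mu_B$, each $m_k$ is $O_{\mathbb P}(1)$ uniformly in $B$, by the strong law. Also $\int uK_B=\gamma_3/2=O_{\mathbb P}(B^{-1/2})$ and $\int u^2K_B=\gamma_4/3$. As $B\to\infty$, the law of large numbers in $\mathbb R$ and in $L^2$ gives $\int|u|^\beta K_B\to\mathbb E|Z_1|^\beta$ and $\|K_B-\varphi\|_2\to0$ in probability.

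**Martingales.** We use two standard facts about square integrable martingales starting at zero.

* *Bernstein's inequality* (van de Geer, 1995, Lemma 2.1). If the jumps of $X$ are bounded by $y$, then $\mathbb P[\sup|X|\ge x,\ \langle X\rangle_\infty\le V]\le2\exp\{-x^2/(2V+2xy)\}$.
* *Rebolledo's theorem* (Andersen et al., 1993, Section II.5). If the jumps of $X_n$ are bounded by constants tending to zero, and $\langle X_n\rangle(u)\to u$ in probability for each $u$, then $X_n$ converges weakly to Brownian motion on compact intervals.

Let $\bar N(t)=\sum_i\Delta_i1_{T_i\le t}$ and $\Lambda=-\log S$. The martingale $\mathcal M=\bar N-\int\bar Yd\Lambda$ has unit jumps and $d\langle\mathcal M\rangle=\bar Yd\Lambda$. Define

$$w(t)=\frac{\hat S(t-)}{\bar Y(t)}1_{\bar Y(t)\ge n/(2M)},\qquad U(t)=\int_{-\infty}^t1_I\,w\,d\mathcal M.$$

The jumps of $U$ are at most $2M/n$, and $d\langle U\rangle\le2M^3dt/n$.

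Put $\eta=\sup_{t\le q+\tau}\{|\hat S/S-1|+|\bar Y/(nH)-1|\}$. Then $\eta=O_{\mathbb P}(n^{-1/2})$. For the second term this is the Dvoretzky–Kiefer–Wolfowitz inequality. For the first, when $\bar Y(q+\tau)\ge n/(2M)$, Duhamel's formula reads $1-\hat S/S=\int(w/S)d\mathcal M$ up to time $q+\tau$. The predictable variation of this integral is at most $2M^3\log M/n$, so Doob's inequality applies.

Let $\mathcal E=\{\eta\le n^{-1/3}\}$, so that $\mathbb P[\mathcal E]\to1$. On $\mathcal E$ we have $|\delta|\le M\eta$. Also $d\hat F=w\,d\bar N$ on $I$, so the jumps of $\hat F$ there are at most $2M/n$, and on $I$

$$d\hat F=dU+\{1+O(\eta)\}f\,dt,\qquad nw=\frac{1+O(\eta)}G,\qquad n\,d\langle U\rangle=\{1+O(\eta)\}\frac fG\,dt.\tag{6}$$

**Lemma S1.** *On $\mathcal E$, for every $h>0$ and every design, $\hat f(h,\mu)-f(q)=b+\xi+\rho$. Here*

$$b=\int K(u)\bar f(\hat q+hu)du-f(q),\qquad\xi=X(\hat q),\qquad X(s)=\frac1h\int\{U(s+hu)-U(s)\}\mu(du),$$

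*and $|\rho|\le c\{m_0/(nh)+\eta m_1\}+z$, with $z=ch^{-1}|\mu|(\{|u|>\tau/(2h)\})$. Moreover $z\le c\min(hm_2,h^3m_4)$.*

*Proof.* Consider

$$\hat F(\hat q+t)-p-\int_{\hat q}^{\hat q+t}\bar f-\{U(\hat q+t)-U(\hat q)\}.$$

By (6) and $0\le\hat F(\hat q)-p\le2M/n$, its absolute value is at most $c(1/n+\eta|t|)$ for $|t|\le\tau/2$. It is at most $c$ for all $t$, because (6) shows that $U$ is bounded on $\mathcal E$. Set $t=hu$, integrate against $\mu/h$ and use (3). The last claim is Markov's inequality. ∎

The next lemma controls $U$ on both sides of the random point $\hat q$, with no logarithmic loss. The idea is to restart the martingale at a slightly lower empirical quantile.

**Lemma S2.** *Let $D(d)=\sup_t|U(\hat q+t)-U(\hat q)|/\max(|t|,d)$. If $d$ is deterministic and $nd\to\infty$, then $D(d)=O_{\mathbb P}((nd)^{-1/2})$. Moreover $|\xi|\le(m_0+m_1)D(d)$ for all $h\ge d$.*

*Proof.* We first show that, for $d\ge1/n$ and $0<x\le d$,

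$$\mathbb P\Big[\mathcal E,\ \sup_{|t|\le d}|U(\hat q+t)-U(\hat q)|>2x\Big]\le\frac{cd}{nx^2}.\tag{7}$$

If $d>\tau/(30M^2)$, this follows from Doob's inequality for $\sup|U|$.

Otherwise consider the stopping time

$$\theta=\inf\{t\ge q-\tau:\hat F(t)\ge p-6Md\}\wedge(q+\tau),$$

and let $\Omega=\sup_{0\le t\le15M^2d}|U(\theta+t)-U(\theta)|$. Doob's inequality gives $\mathbb E\Omega^2\le cd/n$.

On $\mathcal E$ we have $q-M(6Md+\eta)\le\theta\le\hat q$, so $[\theta,\theta+15M^2d]$ lies in the interior of $I$. If also $\Omega\le x$, then (6) yields

$$\hat F(\theta+d)\le p-6Md+2M/n+2Md+d<p,$$
$$\hat F(\theta+14M^2d)\ge p-6Md+7Md-d\ge p.$$

Hence $[\hat q-d,\hat q+d]\subset[\theta,\theta+15M^2d]$, and the supremum in (7) is at most $2x$. This proves (7).

For $\epsilon\le1$, apply (7) to the pairs $(2^kd,\epsilon2^kd)$, $k\ge0$, and sum. This gives $\mathbb P[\mathcal E,D(d)>4\epsilon]\le c/(\epsilon^2nd)$, which is the first claim. The second follows from the definition of $\xi$. ∎

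The following properties of the Sacks–Ylvisaker kernels are included for completeness.

**Lemma S3.** *The minimizer $P_\beta$ exists, is unique and is even. We have $\int u^iK^*_\beta=0$ for integers $1\le i<\beta$, and*

$$\int|u|^\beta|K^*_\beta|=\frac1{2\beta+1},\qquad\|K^*_\beta\|_2=\frac{2\beta}{(2\beta+1)\sqrt{J_\beta}}.$$

*If $\beta$ is not an even integer and $\beta'\to\beta$, then $g_{\beta'}\to g_\beta$ and $K^*_{\beta'}\to K^*_\beta$ uniformly, with bounded supports and total variations.*

*Proof.* The criterion is finite, convex and continuously differentiable in $P$. It is coercive, since its square root is at least $\|P\|_{L^2[-1,1]}-\sqrt2$. It is strictly convex, since $P(u)>|u|^\beta$ near zero. So the minimizer exists, is unique, and is even by symmetry.

The first order conditions are $\int u^ig_\beta=0$ for $1\le i<\beta$. At $P_\beta(s\,\cdot)$ the criterion equals $s^{-1}\int(|P_\beta|-s^{-\beta}|u|^\beta)_+^2$. Its derivative vanishes at $s=1$, so $\int|u|^\beta|g_\beta|=J_\beta/(2\beta)$. Therefore

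$$\int g_\beta=\int g_\beta P_\beta=J_\beta+\frac{J_\beta}{2\beta},$$

and the identities follow.

If $\beta$ is not an even integer, the even polynomials of degree less than $\beta'$ form a fixed space for $\beta'$ near $\beta$. On this space the integrands have locally bounded supports, so the criterion is continuous in $(\beta',P)$. Convexity and uniqueness then give $P_{\beta'}\to P_\beta$. Finally, on an interval the variation of $g_{\beta'}$ is at most that of $P_{\beta'}$ plus that of $|u|^{\beta'}$. ∎

### S.2 Proof of Proposition 3.1

Set $N_n=\xi\sqrt{nh/v}/\|K_B\|_2$. Lemmas S1 and S2 and (5) give the expansion and $N_n=O_{\mathbb P}(1)$.

(i) Let $V_n(u)=\sqrt{n/(vh)}\{U(\hat q+hu)-U(\hat q)\}$, so that $N_n=\int V_nd\mu_B/\|K_B\|_2$. Fix $R\ge1$. Define $\theta$ as in Lemma S2, but at the level $p-2Rhf(q)$. Then $\theta\to q$ in probability.

The martingale $W_n(u)=\sqrt{n/(vh)}\{U(\theta+hu)-U(\theta)\}$, $u\ge0$, has jumps $O((nh)^{-1/2})$. By (6), $\langle W_n\rangle(u)\to u$ in probability. Hence $W_n$ converges weakly to Brownian motion.

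By (6) again, $\hat F(\theta+hu)=p+hf(q)(u-2R)+o_{\mathbb P}(h)$ for each $u\ge0$. By monotonicity, $(\hat q-\theta)/h\to2R$ in probability. Consequently

$$V_n(u)=W_n(2R+u)-W_n(2R)+o_{\mathbb P}(1)$$

uniformly on $[-R,R]$. Thus $V_n$ converges weakly to a two-sided Brownian motion $W$.

The process $V_n$ is independent of $(Z_b)$. By Skorokhod's representation we may assume that $V_n\to W$ locally uniformly almost surely, with all these processes independent of $(Z_b)$. Then

$$\Big|\int(V_n-W)d\mu_B\Big|\le m_0\sup_{|u|\le R}|V_n-W|+\frac{m_2}R\sup_{|u|\ge1}\frac{|V_n(u)|+|W(u)|}{|u|}.$$

The last supremum is $O_{\mathbb P}(1)$ by Lemma S2. Letting $n\to\infty$ and then $R\to\infty$ shows that the left side is $o_{\mathbb P}(1)$. Given $(Z_b)$, the variable $\int Wd\mu_B=\int K_BdW$ has law $\mathcal N(0,\|K_B\|_2^2)$. With (5), this proves (i).

(ii) and (iii). Let $k=1$ or $2$, and let $P$ be the Taylor polynomial of order $k$ of $f$ at $q$. For each $\epsilon>0$ there is $c_\epsilon$ such that

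$$|\bar f(q+t)-P(t)|\le\epsilon|t|^k+c_\epsilon|t|^{k+1},\qquad t\in\mathbb R.\tag{8}$$

Put $t=\delta+hu$ and integrate against $K_B$. The claims follow from $\delta=O_{\mathbb P}(n^{-1/2})$ and the moments of $K_B$ given after (5). ∎

### S.3 Proof of Corollary 3.1

Every subsequence has a further subsequence along which $B$ is a finite constant or tends to infinity, and the three terms of $e_n$, divided by $e_n$, have limits $a_1,a_2,a_3$. These limits sum to one.

For constant $B$, Proposition 3.1 shows that $(\hat f_{\sigma_n}-f(q))/e_n$ converges in law to

$$a_1\sqrt v\,\|K_B\|_2N+\tfrac12a_2f'(q)\sqrt B\gamma_3+\tfrac16a_3f''(q)\gamma_4,$$

where $N$ is standard Gaussian and independent of $(Z_b)$. For $B\to\infty$, replace $(\|K_B\|_2,\sqrt B\gamma_3,\gamma_4)$ by $(\|\varphi\|_2,\sqrt{15}N',3)$, with $N'$ another independent standard Gaussian. This gives tightness.

If $f'(q)f''(q)\ne0$, the limit has no atom at zero. This is clear if $a_1>0$ or $B\to\infty$. Otherwise the limit is a nonzero polynomial in $(Z_b)$ divided by $\sum_bZ_b^2$. So the reciprocal is tight as well. The last claim follows by balancing the first term of $e_n$ against the other two. ∎

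### S.4 Proof of Proposition 3.2

(i) Choose a deterministic $d$ with $nd\to\infty$ and $\mathbb P[h\ge d]\to1$. Lemmas S1 and S2 give $\xi+\rho=o_{\mathbb P}(1)$. By continuity, (8) holds with $k=0$, and this gives $b=o_{\mathbb P}(1)$.

(ii) Suppose first that $h$ is bounded away from zero along a subsequence. Then $|\hat f_{\sigma_n}|\le m_0/h$, a tight bound that does not depend on $F$. Consistency fails for a uniform law with large enough density.

Otherwise $nh\to y<\infty$ along a subsequence. Take uncensored uniform data on $[0,1]$. All terms in the numerator of (2) are nonnegative, so

$$h\hat f_{\sigma_n}\ge K_B(1)\{\hat F(\hat q+h)-p\}+K_B(-1)\{p-\hat F(\hat q-h)\}.$$

The same holds for $B=\infty$. The two braces are nonnegative and sum to $\nu/n$, where $\nu\ge1$ counts the observations in $(\hat q-h,\hat q+h]$.

There is $c_0>0$ such that $\mathbb P[K_B(1)\ge c_0]=\mathbb P[K_B(-1)\ge c_0]\ge c_0$ for all $B$. Indeed, $K_B(1)\to\varphi(1)$ as $B\to\infty$, and $\mathbb P[K_B(1)>0]>0$ for each $B$. So, given the data, $\hat f_{\sigma_n}\ge c_0\nu/(2nh)$ with probability at least $c_0$.

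If $y=0$, this bound diverges. If $y>0$, then $\liminf\mathbb P[\nu\ge j]>0$ for every $j$, because $n$ times a sum of $j$ uniform spacings converges to a Gamma law. In both cases $\liminf\mathbb P[\hat f_{\sigma_n}\ge2]>0$ along the subsequence, whereas $f(q)=1$. ∎

### S.5 Proof of Proposition 4.1

It suffices to consider an arbitrary sequence $F=F_n\in\mathcal F(\beta,L)$. Let $b_j,\xi_j,\rho_j,z_j,X_j$ be the quantities of Lemma S1 for $(h_j,\mu_j)$. Put

$$d=(\log n)^{-1/2},\qquad\bar v=\frac{f(q)}{G(q+d/2)},\qquad s_j=\|K_j\|_2\sqrt{\frac{\bar v}{nh_j}}.$$

Since $G$ is uniformly continuous, $\bar v/v\to1$. With $\alpha=\min(\beta,1)$, we have $|\bar f(q+t)-f(q)|\le c|t|^\alpha$ for all $t$.

**Lemma S4.** *For either version and any deterministic $k=k_n\in\mathcal J$, with probability tending to one the output satisfies*

$$|x-f(q)|\le\max_{j\in\mathcal J,\,j\le k}\big(|b_j|+z_j-s_j/4\big)_++|\xi_k|+\{1+o_{\mathbb P}(1)\}\sqrt{2\ell}\,s_k.$$

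*Proof.* With probability tending to one, all the designs satisfy $m_0+m_2\le\ell^4$. We condition on such designs. By (5), $s_j\ge c\ell^{-2}(nh_j)^{-1/2}$.

*Step 1: the stochastic terms.* Fix a point $s$ with $|s-q|\le\ell/\sqrt n$. By (3), $X_j(s)$ is the terminal value of the martingale $h_j^{-1}\int K_j((t-s)/h_j)dU(t)$. Its jumps are at most $2M\ell^4/(nh_j)=O(\ell^6n^{-1/4}s_j)$.

On $\mathcal E$, (6) gives $n\,d\langle U\rangle\le\bar v\{1+O(d^\alpha)\}dt$ for $|t-q|\le d/2$. Since $h_j\le d^2$, the other values of $t$ have $|t-s|/h_j>1/(4d)$. By (5), $\int_{|u|>1/(4d)}K_j^2\le4d\ell^8$. The predictable variation is therefore at most $s_j^2\{1+O(d^\alpha\ell^{12})\}$ on $\mathcal E$. Bernstein's inequality gives

$$\mathbb P\big[\mathcal E,\ |X_j(s)|>(\sqrt{2\ell}+\tfrac14)s_j\big]\le2\exp\big(-\ell-\sqrt{2\ell}/4\big).$$

For each $j$, take a net of $[q-\ell/\sqrt n,q+\ell/\sqrt n]$ with spacing $\omega_j=h_j/(\ell^{14}\log n)$. There are $O(\ell\log n)$ indices $j$, so the total number of net points is at most

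$$\sum_j\big\{2+2\ell^{15}(1+1/\ell)^{-j}\log n\big\}=O(\ell^{16}\log n).$$

As $e^{-\ell}=1/\log n$, the union bound over all net points tends to zero.

Next cover $I$ by intervals of length $\omega_j$ and apply Bernstein's inequality on each. There are $O(n^2)$ intervals in all, and $n\omega_j/\log n\to\infty$. So, with probability tending to one,

$$\sup_{|t-t'|\le\omega_j}|U(t)-U(t')|\le c\sqrt{\omega_j\log n/n}\quad\text{for all }j.$$

Also $|\delta|\le\ell/\sqrt n$ with probability tending to one. Moving from $\hat q$ to the nearest net point then changes $X_j$ by at most $c\ell^{-3}(nh_j)^{-1/2}=o(s_j)$. We conclude that, with probability tending to one,

$$|\xi_j|\le(\sqrt{2\ell}+\tfrac12)s_j\quad\text{for all }j\in\mathcal J.$$

*Step 2: the intervals.* Since $n^{-1/2}\le h_j\le1/\log n$, Lemma S1 gives $|\rho_j|\le z_j+s_j/8$ for all $j$, with probability tending to one.

Lemmas S1 and S2 also give $\hat f_0-f(q)=O_{\mathbb P}(\ell^4n^{-\alpha/4})$. By (6), $\hat v=\{1+o_{\mathbb P}(1/\ell)\}f(q)/G(\hat q+d)$. Hence $\hat v/\bar v\to1$ in probability. As $G$ is nonincreasing, we also have $\hat v\ge\bar v\{1-o_{\mathbb P}(1/\ell)\}$.

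With probability tending to one, every half-width is thus at least $(\sqrt{2\ell}+7/8)s_j$, and so

$$\operatorname{dist}(f(q),\mathcal I_j)\le(|b_j|+z_j-s_j/4)_+\quad\text{for all }j\in\mathcal J.$$

*Step 3: the projections.* Once index $k$ is processed, $x\in\mathcal I_k$, so $x$ obeys the stated bound. At a later index $j$, the new value $x'$ lies between $x$ and the point of $\mathcal I_j$ nearest to $f(q)$. Therefore

$$|x'-f(q)|\le\max\{|x-f(q)|,\operatorname{dist}(f(q),\mathcal I_j)\},$$

and the bound is preserved. ∎

*Proof of (i).* Take $k=0$. In both versions the moments of $\mu_0$ are $O_{\mathbb P}(1)$. For $f^\star$ this follows from $\beta_0\to1/2$ and Lemma S3. Hence $b_0=O_{\mathbb P}(|\delta|^\beta+h_0^\beta)=O_{\mathbb P}(n^{-\beta/2})$. The other terms in Lemma S4 are $O_{\mathbb P}(\sqrt\ell\,n^{-1/4})$, which is smaller.

*Proof of (ii).* Define

$$h_*=\left(\frac{2v\ell}{nL^2J_\beta}\right)^{1/(2\beta+1)},\qquad\text{so that }\psi_n=Lh_*^\beta.\tag{9}$$

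Since $\beta\ge1/2$, we have $\sqrt nh_*\to\infty$ and $\delta=o_{\mathbb P}(h_*)$. Let $k$ be the largest grid index with $h_k\le h_*$. Then $h_k/h_*\to1$.

Uniformly over $j\le k$ with $h_j\ge h_*/\log n$, we have $\beta_j\to\beta$. By Lemma S3 these indices, including $k$, belong to $\mathcal J$, and $K_j\to K^*_\beta$. Lemmas S2 and S3 give

$$\xi_k=o_{\mathbb P}(\psi_n),\qquad\sqrt{2\ell}\,s_k=\Big\{\frac{2\beta}{2\beta+1}+o(1)\Big\}\psi_n.$$

It remains to bound $b_j$ for $j\in\mathcal J$, $j\le k$. These kernels vanish outside $[-\ell,\ell]$, so $z_j=0$, and on $\mathcal E$ only values of $f$ on $I$ enter. Let $P$ be the polynomial in the definition of $\mathcal F(\beta,L)$. By the vanishing moments of $K_j$, its contribution to $b_j$ is

$$P(\delta)-P(0)+\sum_{\beta_j\le i<\beta}\frac{P^{(i)}(\delta)}{i!}h_j^i\int u^iK_j=O_{\mathbb P}\big(n^{-1/2}+\ell^{\beta+2}h_j^{\beta_j}\big).$$

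Since $h_j^{\beta_j}=(nh_j\log n)^{-1/2}$, this is $o_{\mathbb P}(s_j)$ uniformly in $j$. It is absorbed by the term $-s_j/4$ in Lemma S4.

The rest of $b_j$ is at most $L\int|K_j(u)|(|\delta|+h_j|u|)^\beta du$ in absolute value. For $h_j\ge h_*/\log n$, Lemma S3 bounds this by $\{1/(2\beta+1)+o_{\mathbb P}(1)\}\psi_n$, uniformly in $j$. For smaller $h_j$, on the event $|\delta|\le\ell/\sqrt n$ it is at most $2L\ell^2(2\ell h_*/\log n)^\beta=o(\psi_n)$.

Lemma S4 now gives $|f^\star-f(q)|\le\{1+o_{\mathbb P}(1)\}\psi_n$.

*Proof of (iii).* For a kernel $K$, put

$$\Psi_K(h)=Lh^\beta\int|u|^\beta|K|+\|K\|_2\sqrt{2v\ell/(nh)}.$$

Its minimum over $h$ equals $(\|K\|_2^{2\beta}\int|u|^\beta|K|)^{1/(2\beta+1)}$ times a factor that does not depend on $K$. For $K^*_\beta$ the minimum is reached at $h_*$ and equals $\psi_n$. Since $\|K^*_\beta\|_2^2=(\beta+1)/(2\beta+1)$ and $\|\varphi\|_2^2=1/(2\sqrt\pi)$, we get $\min\Psi_\varphi=\kappa_\beta\psi_n$.

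The minimizer $h_\circ$ of $\Psi_\varphi$ is a constant multiple of $h_*$. Let $k$ be the largest index with $h_k\le h_\circ$. Now $P$ has degree at most one, and $|\bar f(q+t)-P(t)|\le L|t|^\beta+c|t|^3$ on $\mathbb R$. Therefore

$$\max_{j\le k}(|b_j|+z_j)\le M(|\delta|+h_\circ|\gamma_3|)+L\int K_B(u)(|\delta|+h_\circ|u|)^\beta du+O_{\mathbb P}(h_\circ^3).$$

Because $B\ge n^{2/5}$ and $\beta\le2$, we have $h_\circ\gamma_3=O_{\mathbb P}(h_\circ n^{-1/5})=o_{\mathbb P}(h_\circ^\beta)$. The right side is thus $\{1+o_{\mathbb P}(1)\}Lh_\circ^\beta\,\mathbb E|Z_1|^\beta$.

Finally $\xi_k=o_{\mathbb P}(\psi_n)$ and $\|K_B\|_2\to\|\varphi\|_2$ in probability. Lemma S4 bounds the error by $\{1+o_{\mathbb P}(1)\}\Psi_\varphi(h_\circ)$. ∎

### S.6 Proof of Proposition 5.1

**The alternatives.** Let $A_-=[q_0-3\tau,q_0-2\tau]$, $A_+=[q_0+2\tau,q_0+3\tau]$ and $y=Lh^{\beta+1}\int g_\beta$. Define $F_{\beta,h}$ by adding to $F_0$ the signed density

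$$Lh^\beta g_\beta\Big(\frac{t-q_0}h\Big)-\frac y{2\tau}1_{A_-\cup A_+}(t).$$

For small $h$ this is a distribution function. Since $g_\beta$ is even, its quantile is still $q_0$, and its density there is $a+Lh^\beta$. It belongs to $\mathcal F(\beta,L)$, with polynomial $a+Lh^\beta P_\beta(t/h)$, because $|g_\beta-P_\beta|\le|u|^\beta$.

The likelihood ratio of one observation with respect to $F_0$ is $1+\zeta$. Here $\zeta=0$ if $|T-q_0|>3\tau$, and otherwise

$$\zeta=\Delta\frac{f(T)-a}a+(1-\Delta)\frac{S(T)-S_0(T)}{S_0(T)}.$$

We have $\mathbb E_0\zeta=0$ and $\sup|S-S_0|=O(h^{\beta+1})$. So, as $h\to0$,

$$\|\zeta\|_\infty\to0,\qquad\mathbb E_0\zeta^2=\{1+o(1)\}L^2h^{2\beta+1}J_\beta\,G(q_0)/a.\tag{10}$$

*Proof of (i).* For the upper bound take $\hat f(h,\mu^*_\beta)$ with $h=n^{-1/(2\beta+1)}$. By Lemmas S1–S3 its error is

$$O_{\mathbb P}\big(n^{-1/2}+|\delta|^\beta+h^\beta+(nh)^{-1/2}\big)=O_{\mathbb P}(r_n).$$

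For the lower bound we use the two-point method (Tsybakov, 2009, Theorem 2.2). It suffices to find two laws in the class whose values of $f(q)$ differ by $Lr_n$ and whose $\chi^2$ divergence for one observation is $O(1/n)$.

If $\beta\ge1/2$, take $F_0$ and $F_{\beta,h}$ with $h=n^{-1/(2\beta+1)}$, and use (10).

If $\beta<1/2$, take $F_{\beta,h}$ with $h=n^{-1/2}$. Obtain the second law from it by moving the mass $ah+y/2$ uniformly from $A_-$ to $A_+$. The quantile becomes $q_0+h$, where the density is $a$. Between $A_-$ and $A_+$ both densities equal $a+L(h^\beta-|t-q_0|^\beta)_+$, which is $\beta$-Hölder with constant $L$. So both laws are in the class. Their values of $f(q)$ differ by $Ln^{-\beta/2}$, and their likelihood ratio for one observation is $1+O(n^{-1/2})$ uniformly.

*Proof of (ii).* We average over $\beta$, in the manner of Rissanen's (1984) almost-everywhere lower bound. It suffices to treat a compact interval $\mathcal B\subset(1/2,\infty)$ containing no even integer. By Lemma S3, $g_\beta$ is continuous in $\beta\in\mathcal B$, with uniformly bounded support.

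Choose $\lambda\in(0,1)$ with $\lambda^\beta\ge1-\epsilon/4$ on $\mathcal B$. Let $h_*$ be given by (9) with $v=a/G(q_0)$, and put $\psi_\beta^0=Lh_*^\beta$. Let $\mathbb P_\beta$ be the law of the sample under $F_{\beta,\lambda h_*}$.

By (10), $n\mathbb E_0\zeta^2\sim2\lambda^{2\beta+1}\ell$. Under $\mathbb P_\beta$, the log-likelihood ratio therefore has variance $O(\ell)$ and mean

$$n\mathbb E_0[(1+\zeta)\log(1+\zeta)]\sim\lambda^{2\beta+1}\ell.$$

By Chebyshev's inequality, $\pi_n(\beta):=\mathbb P_\beta[d\mathbb P_\beta/d\mathbb P_0>(\log n)^\lambda]\to0$ for each $\beta$.

Under $\mathbb P_\beta$ we have $f(q)=a+\lambda^\beta\psi^0_\beta$ and $\psi_n\sim\psi^0_\beta$. So for large $n$ the event $|\hat\theta_n-f(q)|\le(1-\epsilon)\psi_n$ is contained in

$$\mathcal A_\beta=\{\epsilon\psi_\beta^0/2\le\hat\theta_n-a\le2\psi_\beta^0\}.$$

Uniformly on $\mathcal B$,

$$\log\psi^0_\beta=-\frac\beta{2\beta+1}\log(n/\ell)+O(1).$$

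Hence, whatever the value of $\hat\theta_n$, the set of $\beta\in\mathcal B$ for which $\mathcal A_\beta$ occurs has diameter $O(1/\log n)$. By Fubini's theorem and dominated convergence,

$$\int_{\mathcal B}\mathbb P_\beta[\mathcal A_\beta]d\beta\le\int_{\mathcal B}\pi_n(\beta)d\beta+(\log n)^\lambda\int_{\mathcal B}\mathbb P_0[\mathcal A_\beta]d\beta=o(1)+O\big((\log n)^{\lambda-1}\big).$$

This tends to zero. By Fatou's lemma, $\liminf_n\mathbb P_\beta[\mathcal A_\beta]=0$ for almost every $\beta\in\mathcal B$, which proves (ii). ∎
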